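\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Optimal batch size schedules from four moments:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Perko describes a batch size schedule for one-dimensional stochastic gradient descent (SGD) which, for a given number of samples, minimizes the final risk up to an error quadratic in the learning rate. Its proof combines diffusion approximations, perturbation theory for stochastic differential equations and the Pontryagin maximum principle. We give a short proof that needs none of these. One recursive inequality controls the first four moments of the difference between SGD and gradient descent. A telescoping sum then shows that the risk is affine in the inverse batch sizes, up to the permitted error, and completing a square gives the schedule. The weight in the originally printed schedule is miscalculated, and we show by an example that the printed statement is false. We prove the theorem with the correct weight, under the original assumptions and with the original error bound, and show that no other admissible schedule satisfies it.
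\end{abstract}

\section{Introduction}
Let $\cR:\R\to\R$ be a risk function, and let $\Sigma(\theta)$ be the variance of a single sampled gradient at $\theta$. Averaging over a batch of $B$ independent samples divides this variance by $B$. Following Perko \cite{perko}, we fix a horizon $T>0$ and describe a schedule by its inverse batch size, a Lipschitz function $\al:[0,T]\to[0,1]$ called the \emph{volatility control}. For a learning rate $h\in(0,1)$ and an initial value $\chi_0\in\R$, \emph{fractional batch size SGD} is the recursion
\begin{equation}\label{eq:sgd}
\chi_{n+1}^{h,\al}=\chi_n^{h,\al}+hf_{nh}^{h,\al}(\chi_n^{h,\al}),\qquad 0\le n<N:=\lfloor T/h\rfloor,
\end{equation}
where $(f_t^{h,\al})_{t\in[0,T]}$ are independent random functions with
\begin{equation}\label{eq:meanvar}
\E f_t^{h,\al}(\theta)=-\cR'(\theta),\qquad \Var f_t^{h,\al}(\theta)=\al_t\Sigma(\theta).
\end{equation}
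A budget of $c/h$ samples, with $c\ge T$, corresponds to the admissible set
\[
A(L)=\Big\{\al:[0,T]\to[0,1] \;:\; \|\sqrt\al\|_{\Lip}\le L,\ \int_0^T\frac{dt}{\al_t}=c\Big\},
\]
where $\|\cdot\|_{\Lip}$ is the Lipschitz constant. The task is to minimize $\E\cR(\chi_N^{h,\al})$ over $A(L)$.

The main result of \cite{perko}, Theorem 2.1 there, states that a truncated square root rule solves this task up to an error $Ch^2$. Its proof replaces SGD by a second-order diffusion approximation, expands the diffusion in powers of $\sqrt h$, and applies the maximum principle to two moments of the expansion. We work with the moments of \eqref{eq:sgd} itself, so that no diffusion has to be constructed or expanded.

\paragraph{Summary of contributions}
\begin{itemize}
\item We give a self-contained proof of the optimality theorem. Its tools are Taylor's theorem, the binomial theorem and the inequality $(1+Ch)^N\le e^{CT}$. It uses no stochastic calculus, no differentiability of flows in the initial value, and no moment of order above four.
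\item We correct the weight in the optimal schedule. The correct weight is shorter than the printed one and involves only $\cR''$.
\item The same argument shows that the schedule is unique and that the error constant grows at most linearly in $L$.
\end{itemize}

\paragraph{Failure of the printed formula}
Let $X^0$ be gradient flow,
\begin{equation}\label{eq:gf}
\dot X_t^0=-\cR'(X_t^0),\qquad X_0^0=\chi_0,
\end{equation}
and put $\beta^k_{t,T}=-\int_t^T\cR^{(k+1)}(X_s^0)\,ds$ for $k=1,2$. The schedule printed in \cite[Theorem 2.1]{perko} is
\begin{equation}\label{eq:printed}
\begin{aligned}
\tilde\al_t(\la)&=\sqrt{\frac{2\la}{\tilde\delta_{t,T}\Sigma(X_t^0)}}\wedge1,\\
\tilde\delta_{t,T}&=e^{-2\beta^1_{t,T}}\cR''(X_t^0)-\beta^2_{t,T}\,\frac{e^{-\beta^1_{t,T}}-e^{-2\beta^1_{t,T}}}{\beta^1_{t,T}}\,\cR'(X_t^0),
\end{aligned}
\end{equation}
where the last fraction is read as $1$ if $\beta^1_{t,T}=0$. With this weight the theorem is false, however $\la$ is chosen.

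\begin{prop}\label{prop:fail}
There is an instance satisfying the assumptions of \cite[Theorem 2.1]{perko}, with $\tilde\delta_{\cdot,T}>0$, such that for all $c>T$, all $\la>0$ and all sufficiently large $L$,
\[
\liminf_{h\downarrow0}\frac1h\Big(\E\cR(\chi_N^{h,\tilde\al(\la)})-\inf_{\al\in A(L)}\E\cR(\chi_N^{h,\al})\Big)>0 .
\]
\end{prop}

The example is given in Section \ref{sec:counter}. The error comes from a calculation in \cite[Appendix D]{perko}. There the weight is twice the first component of the adjoint state $Y$ of a linear system with matrix $A_t$. The adjoint equation $\dot Y=-A^\top Y$ is written without its minus sign, and it is solved by a matrix exponential although the matrices $A_t$ need not commute. In addition, the argument $X_T^0$ in that appendix becomes $X_t^0$ in the theorem. Our weight $\delta$ below is the same quantity, computed from the correct adjoint equation \eqref{eq:adjoint}. For linear regression it gives exactly the schedule used in \cite[Section 4]{perko}.

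\section{Main result}
Let $\Lip^l$ be the set of $C^l$ functions on $\R$ whose derivatives of orders $0,\dots,l$ are Lipschitz. Our assumptions are those of \cite{perko}. We omit the growth bounds on $\cR$, $\cR'$ and $\sqrt\Sigma$ listed there, because they follow from the Lipschitz conditions.

\medskip\noindent\textbf{Assumption (A1)}
\emph{We have $\cR'\in\Lip^4$, $\sqrt\Sigma\in\Lip^3$, $\Sigma>0$ and $\cR''(X_T^0)>0$.}

\medskip\noindent\textbf{Assumption (A2)}
\emph{For some random variable $Z$ with finite moments, the bound $|f_t^{h,\al}(\theta)|\le Z(1+|\theta|)$ holds almost surely, for all $h,\al,t$ and $\theta$.}

\begin{thm}[{\cite[Theorem 2.1]{perko}}, with the weight corrected]\label{thm:main}
Let $\chi_0\in\R$ and $c\ge T>0$, and suppose that (A1) and (A2) hold. For $t\in[0,T]$ and $\la>0$ define
\begin{equation}\label{eq:delta}
\delta_{t,T}=e^{2\beta^1_{t,T}}\big(2\cR''(X_T^0)-\cR''(X_t^0)\big),\qquad \beta^1_{t,T}=-\int_t^T\cR''(X_s^0)\,ds,
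\end{equation}
and
\begin{equation}\label{eq:opt}
\al_t^*(\la)=\begin{cases}\sqrt{\dfrac{2\la}{\delta_{t,T}\Sigma(X_t^0)}}\wedge1,&\delta_{t,T}>0,\\[2ex] 1,&\delta_{t,T}\le0.\end{cases}
\end{equation}
Then there is a $\la>0$ such that $\al^*=\al^*(\la)$ satisfies $\int_0^Tdt/\al_t^*=c$ and $\|\sqrt{\al^*}\|_{\Lip}<\infty$. For all $L\ge\|\sqrt{\al^*}\|_{\Lip}$ and $h\in(0,1)$,
\begin{equation}\label{eq:main}
\Big|\inf_{\al\in A(L)}\E\cR(\chi^{h,\al}_{\lfloor T/h\rfloor})-\E\cR(\chi^{h,\al^*}_{\lfloor T/h\rfloor})\Big|\le C(1+L)h^2,
\end{equation}
where $C$ depends only on $\cR,\Sigma,T,\chi_0$ and $\E Z^4$. No other element of $A(L)$ attains the infimum up to $\cO(h^2)$ as $h\downarrow0$.
\end{thm}

The weight is asserted to be positive in \cite{perko}. In fact it can be negative, even for strongly convex $\cR$ (Section \ref{sec:counter}), so the second case in \eqref{eq:opt} is needed. Appendices \ref{app:prelim}--\ref{app:main} contain the whole proof of Theorem \ref{thm:main}.

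\section{Discrete-time theory of mini-batch SGD}
The argument has three steps:
\begin{enumerate}[(i)]
\item bound four moments of the difference between SGD and gradient descent;
\item sum the recursions for the first two moments to obtain the expected risk;
\item minimize the resulting linear functional separately at each time.
\end{enumerate}
We state the outcome of each step here, assuming (A1) and (A2). From now on, constants $C$ and the constants in $\cO(\cdot)$ depend only on $\cR,\Sigma,T,\chi_0$ and $\E Z^4$. In particular, they do not depend on $h$, $n$, $\al$ or $L$.

\subsection{Moment recursions}
Let $x_{n+1}=x_n-h\cR'(x_n)$, with $x_0=\chi_0$, be gradient descent. Define
\[
\ep_n=\chi_n^{h,\al}-x_n,\qquad m_k=m_k(n)=\E\ep_n^k,\qquad \Delta m_k=m_k(n+1)-m_k(n).
\]

\begin{lem}\label{lem:moments}
For $n\le N$ we have $m_1,m_2=\cO(h)$ and $m_3,m_4=\cO(h^2)$. For $n<N$ and $t=nh$,
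\begin{equation}\label{eq:rec}
\begin{aligned}
\Delta m_1&=-h\cR''(X_t^0)m_1-\tfrac h2\cR'''(X_t^0)m_2+\cO(h^3),\\
\Delta m_2&=-2h\cR''(X_t^0)m_2+h^2\al_t\Sigma(X_t^0)+\cO(h^3).
\end{aligned}
\end{equation}
\end{lem}

It matters that the odd moments keep their signs: $\E|\ep_n|^3$ is in general of order $h^{3/2}$, which is too large for \eqref{eq:main}. We obtain all four bounds at once by showing that
\begin{equation}\label{eq:rho}
\rho_n=h^2+h|m_1|+hm_2+|m_3|+m_4
\end{equation}
grows by a factor of at most $1+Ch$ in each step (Appendix \ref{app:moments}).

\subsection{Expansion in the learning rate}
The cost of noise at time $t$ turns out to be
\[
w_t=\tfrac12\delta_{t,T}\Sigma(X_t^0).
\]

\begin{prop}\label{prop:expansion}
For every $\al:[0,T]\to[0,1]$ with $\|\sqrt\al\|_{\Lip}\le L$,
\begin{equation}\label{eq:expansion}
\E\cR(\chi_N^{h,\al})=\cR(x_N)+h\int_0^Tw_t\al_t\,dt+\cO\big((1+L)h^2\big).
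\end{equation}
\end{prop}

The term $\cR(x_N)$ is the same for all controls, so we never have to expand it. The proof, in Appendix \ref{app:expansion}, is a telescoping sum.

\subsection{Batch size control}
It remains to minimize the integral in \eqref{eq:expansion} subject to the budget. We do this in Appendix \ref{app:control} by completing a square.

\begin{lem}\label{lem:control}
There is a $\la>0$ such that $\al^*=\al^*(\la)$ satisfies $\int_0^Tdt/\al_t^*=c$. The function $\sqrt{\al^*}$ is Lipschitz, and for all $L$ and all $\al\in A(L)$,
\begin{equation}\label{eq:gap}
\int_0^Tw_t(\al_t-\al_t^*)\,dt\ge\la\int_0^T(\al_t-\al_t^*)^2\,dt.
\end{equation}
\end{lem}

\section{Optimal batch sizes in two examples}
Neither example is used in the proof of Theorem \ref{thm:main}.

\subsection{Linear regression}
In the regression model of \cite[Section 4]{perko}, the risk and the variance have the form
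\[
\cR(\theta)=\tfrac\kappa2(\theta-\theta^*)^2+\cR^*,\qquad \Sigma(\theta)=a(\theta-\theta^*)^2+b,
\]
with $\kappa,b>0$ and $a\ge0$. Here $X_t^0-\theta^*=(\chi_0-\theta^*)e^{-\kappa t}$ and $\delta_{t,T}=\kappa e^{-2\kappa(T-t)}$. Hence $w_t$ is a positive multiple of $\gamma+e^{2\kappa t}$, where $\gamma=a(\chi_0-\theta^*)^2/b$. After rescaling $\la$,
\[
\al_t^*=\sqrt{\frac{\la}{\gamma+e^{2\kappa t}}}\wedge1 .
\]
This is equation (4.1) of \cite{perko}, so the numerical experiments there use the right schedule. Formula \eqref{eq:printed} would instead give the weight $\kappa e^{+2\kappa(T-t)}$.

\subsection{A weight that changes sign}\label{sec:counter}
\begin{proof}[Proof of Proposition \ref{prop:fail}]
Choose a smooth $\cR\ge0$ with $\cR'(0)=1$, such that $\cR''$ is positive, equals $e^\theta$ on $[-2,1]$, and equals $1$ outside a compact set. Let $\Sigma=(\cR'')^4$ and $f_t^{h,\al}=-\cR'+\xi_t\sqrt{\al_t\Sigma}$, with independent uniform signs $\xi_t$. Take $\chi_0=0$ and $T=2$. Then (A1) and (A2) hold.

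Write $s=1+t\in[1,3]$. Gradient flow is $X_t^0=-\log s$, and along it $\cR'=\cR''=\cR'''=1/s$ and $\Sigma=s^{-4}$. Thus $\beta^1_{t,T}=\beta^2_{t,T}=\log(s/3)$, and
\[
\tilde\delta_{t,T}=\frac{3(6-s)}{s^3}>0,\qquad \delta_{t,T}=\frac{s(2s-3)}{27},\qquad w_t=\frac{2s-3}{54s^3}.
\]
The function $w$ is negative for $t<1/2$ and positive for $t>1/2$, and $\int_0^2w_t\,dt=0$.

Since $\tilde\delta_{t,T}\Sigma(X_t^0)$ decreases in $t$, the control $\tilde\al=\tilde\al(\la)$ is nondecreasing for every $\la>0$. Its square root is Lipschitz. The control $\al^*$ of Theorem \ref{thm:main} equals $1$ wherever $w\le0$, and it is not identically $1$ because $c>T$. Therefore
\[
\int_0^2w\tilde\al\,dt=\int_0^2w\,(\tilde\al-\tilde\al_{1/2})\,dt\ \ge\ 0\ >\ \int_0^2w\,(\al^*-1)\,dt=\int_0^2w\al^*\,dt .
\]
For large $L$ we have $\al^*\in A(L)$. Applying Proposition \ref{prop:expansion} to $\tilde\al$ and to $\al^*$ gives the claim.
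\end{proof}

\section{Limitations}
Theorem \ref{thm:main} differs from the printed theorem in the formula for the weight and in making no claim that the weight is positive. Section \ref{sec:counter} shows that both changes are necessary.

Otherwise we keep the setting of \cite{perko}, together with its restrictions. The parameter is one-dimensional, which the closed form \eqref{eq:delta} uses. The controls are deterministic, the batch sizes need not be integers, and computing $\al^*$ requires the gradient flow up to time $T$. Our bound on $C$ grows at least exponentially in $T$, so the result is informative for a fixed horizon and a small learning rate.

\section{Related Work}
\paragraph{Batch size schedules}
The problem, the form of the schedule and the second-order optimality statement are due to Perko \cite{perko}, whose argument is the only earlier one we know for this theorem. The idea of reducing the problem to two moments and their adjoint state also comes from that paper. Optimal control of SGD hyperparameters goes back to Li, Tai and E \cite{lte17}, and was applied to batch sizes in diffusion models in \cite{aly,zhao}.

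Minimizing a weighted sum of inverse sample sizes by a square root rule is Neyman's allocation from stratified sampling \cite{neyman}. Lemma \ref{lem:control} is a continuous version with a lower bound on the sample sizes. Such rules have recently been used for batch sizes in high-dimensional linear regression \cite{wang,chen}.

\paragraph{Weak error expansions}
The proof in \cite{perko} builds on the stochastic modified equations of \cite{lte19}. The closest results to Proposition \ref{prop:expansion} are those of Ankirchner and Perko \cite{ap}, who compute the linear term in the weak error between SGD and gradient flow. Perko's dissertation \cite[Chapter 3]{thesis} extends this to time-dependent increments, including volatility controls. We therefore claim no novelty for the existence of an expansion such as \eqref{eq:expansion}.

These expansions follow the method of Talay and Tubaro \cite{tt}. Made uniform in the control, they would give another route to Proposition \ref{prop:expansion}. That method needs higher derivatives of the flow in its initial value, growth estimates for the solution of a backward equation, a priori moment bounds for the iterates, and a second weak error estimate to identify the leading term. In our proof the inequality $\rho_{n+1}\le(1+Ch)\rho_n$ does the work of all of these.

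\paragraph{Moment equations}
Expanding the moments of a process around its deterministic limit is a classical idea \cite{vk}, used for learning dynamics by Heskes and Kappen \cite{hk}. Schmid and Murray \cite{sm} derive equations for the mean and covariance of SGD under a Gaussian closure. Gast, Latella and Massink \cite{glm} prove recursions of the same shape as \eqref{eq:rec} for population models over a fixed number of steps. Lemma \ref{lem:moments} provides the error bound needed here, over $\lfloor T/h\rfloor$ steps and uniformly in the control. Equations \eqref{eq:adjoint} are a deterministic case of the first- and second-order adjoint equations of stochastic control \cite{peng}. We verify their solution by differentiation and use no maximum principle.

\section{Conclusion}
Up to an error of order $h^2$, a batch size schedule affects the final risk only through the integral $h\int_0^Tw_t\al_t\,dt$. Four moments of the SGD recursion suffice to prove this, and the optimal schedule then follows from a pointwise inequality. This gives Perko's theorem, with its weight corrected, without any continuous-time stochastic analysis.

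\appendix
\section{Preliminaries}\label{app:prelim}
By (A1), the derivatives $\cR'',\dots,\cR^{(5)}$ are bounded. The function $\sqrt\Sigma$ has bounded first and second derivatives, so
\begin{equation}\label{eq:sigma}
|\Sigma(\theta)|+|\Sigma'(\theta)|+|\Sigma''(\theta)|\le C(1+\theta^2).
\end{equation}
We also need the usual error bound for Euler's method. Since $X^0\in C^2([0,T])$ and $\cR'$ is Lipschitz, the numbers $r_n=h+|x_n-X^0_{nh}|$ satisfy $r_0=h$ and $r_{n+1}\le(1+Ch)r_n$ for $n<N$. Hence
\begin{equation}\label{eq:euler}
x_n=X_{nh}^0+\cO(h),\qquad n\le N.
\end{equation}
In particular, $x_n=\cO(1)$.

\section{Moment estimates}\label{app:moments}
\begin{proof}[Proof of Lemma \ref{lem:moments}]
Fix $n<N$ and write $t=nh$ and $\ep=\ep_n$. Then
\[
\ep_{n+1}=\ep+hD,\qquad D=f_t^{h,\al}(x_n+\ep)+\cR'(x_n).
\]
The function $f_t^{h,\al}$ is independent of $\ep$. So \eqref{eq:meanvar} and (A2) give
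\begin{equation}\label{eq:cond}
\begin{aligned}
\E[D\mid\ep]&=\cR'(x_n)-\cR'(x_n+\ep),\\
\E[D^2\mid\ep]&=\al_t\Sigma(x_n+\ep)+\cO(\ep^2),\\
\E[|D|^j\mid\ep]&=\cO\big((1+|\ep|)^j\big),\qquad j\le4.
\end{aligned}
\end{equation}
The last line shows, by induction on $n$, that $m_4$ is finite. Together with the binomial theorem it gives, for $k=1,\dots,4$,
\begin{equation}\label{eq:binom}
\Delta m_k=kh\,\E[\ep^{k-1}D]+\binom k2h^2\,\E[\ep^{k-2}D^2]+\cO\big(h^3(1+m_4)\big),
\end{equation}
where the middle term is absent for $k=1$. Now apply Taylor's theorem at $x_n$ to the first two lines of \eqref{eq:cond}, using \eqref{eq:sigma} for the second. With all functions evaluated at $x_n$,
\begin{align*}
\E[D]&=-\cR''m_1-\tfrac12\cR'''m_2-\tfrac16\cR^{(4)}m_3+\cO(m_4),\\
\E[\ep D]&=-\cR''m_2-\tfrac12\cR'''m_3+\cO(m_4),\\
\E[\ep^2D]&=-\cR''m_3+\cO(m_4),\\
\E[\ep^3D]&=\cO(m_4),\\[1ex]
\E[D^2]&=\al_t\Sigma+\al_t\Sigma'm_1+\cO(m_2+m_4),\\
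\E[\ep D^2]&=\al_t\Sigma\,m_1+\cO(m_2+m_4),\\
\E[\ep^2D^2]&=\cO(m_2+m_4).
\end{align*}
Insert these into \eqref{eq:binom}. Each of $h^2$, $h|m_1|$, $hm_2$, $|m_3|$ and $m_4$ is at most $\rho_n$ by \eqref{eq:rho}, so
\begin{equation}\label{eq:four}
\begin{aligned}
\Delta m_1&=-h\cR''m_1-\tfrac h2\cR'''m_2+\cO(h\rho_n),&\qquad\Delta m_3&=\cO(h\rho_n),\\
\Delta m_2&=-2h\cR''m_2+h^2\al_t\Sigma+\cO(h\rho_n),&\Delta m_4&=\cO(h\rho_n).
\end{aligned}
\end{equation}
In particular $\Delta m_1,\Delta m_2=\cO(\rho_n)$. These two moments carry a factor $h$ in \eqref{eq:rho}, and therefore
\[
\rho_{n+1}\le(1+Ch)\rho_n .
\]
Since $\rho_0=h^2$, we get $\rho_n\le e^{CT}h^2$ for all $n\le N$. This gives the four moment bounds, and the remainders in \eqref{eq:four} are $\cO(h^3)$. By \eqref{eq:euler}, evaluating the coefficients in \eqref{eq:four} at $X_t^0$ instead of $x_n$ costs another $\cO(h^3)$. This proves \eqref{eq:rec}.
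\end{proof}

\section{Expansion of the expected risk}\label{app:expansion}
\begin{proof}[Proof of Proposition \ref{prop:expansion}]
Write $\delta_t=\delta_{t,T}$ and $p_t=e^{2\beta^1_{t,T}}\cR'(X_t^0)$. Both are $C^2$ functions of $t$. Differentiating with the help of \eqref{eq:gf} gives
\begin{equation}\label{eq:adjoint}
\begin{aligned}
\dot p&=\cR''p,&\qquad p_T&=\cR'(X_T^0),\\
\dot\delta&=2\cR''\delta+\cR'''p,&\delta_T&=\cR''(X_T^0),
\end{aligned}
\end{equation}
where derivatives of $\cR$ without an argument are now evaluated at $X_t^0$. Set
\[
Q_n=p_{nh}\,m_1(n)+\tfrac12\delta_{nh}\,m_2(n).
\]
By Lemma \ref{lem:moments}, $m_1,m_2=\cO(h)$ and $\Delta m_1,\Delta m_2=\cO(h^2)$. So for $n<N$ and $t=nh$, equations \eqref{eq:rec} and \eqref{eq:adjoint} yield
\begin{align*}
Q_{n+1}-Q_n&=h\dot p_tm_1+p_t\Delta m_1+\tfrac12\big(h\dot\delta_tm_2+\delta_t\Delta m_2\big)+\cO(h^3)\\
&=h(\dot p_t-\cR''p_t)m_1+\tfrac h2(\dot\delta_t-2\cR''\delta_t-\cR'''p_t)m_2+h^2w_t\al_t+\cO(h^3)\\
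&=h^2w_t\al_t+\cO(h^3).
\end{align*}
We sum over $n<N$, starting from $Q_0=0$. Since $w$ is $C^1$, $\al$ is $2L$-Lipschitz and $0\le T-Nh<h$,
\[
Q_N=h^2\sum_{n<N}w_{nh}\al_{nh}+\cO(h^2)=h\int_0^Tw_t\al_t\,dt+\cO\big((1+L)h^2\big).
\]
By \eqref{eq:euler} and the terminal values in \eqref{eq:adjoint}, we have $\cR'(x_N)=p_{Nh}+\cO(h)$ and $\cR''(x_N)=\delta_{Nh}+\cO(h)$. Taylor's theorem and Lemma \ref{lem:moments}, at $n=N$, now give
\begin{align*}
\E\cR(\chi_N^{h,\al})&=\cR(x_N)+\cR'(x_N)m_1+\tfrac12\cR''(x_N)m_2+\cO(|m_3|+m_4)\\
&=\cR(x_N)+Q_N+\cO(h^2).\qedhere
\end{align*}
\end{proof}

\section{Optimal volatility control}\label{app:control}
\begin{proof}[Proof of Lemma \ref{lem:control}]
Definition \eqref{eq:opt} says that $\al_t^*(\la)=\max(1,w_t/\la)^{-1/2}$. Its square root is Lipschitz in $t$, because $w$ and $r\mapsto\max(1,r)^{-1/4}$ are Lipschitz. The integral $\int_0^Tdt/\al_t^*(\la)$ is continuous in $\la$ and equals $T$ for large $\la$. It tends to infinity as $\la\downarrow0$, since $w$ is continuous and $w_T=\frac12\cR''(X_T^0)\Sigma(X_T^0)>0$. Hence it equals $c$ for some $\la>0$.

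Fix this $\la$ and a time $t$, and let $W=\max(w_t,\la)$. Then $\la=W(\al_t^*)^2$, and $\al_t^*=1$ if $W\ne w_t$. For every $a\in(0,1]$ it follows that
\begin{align*}
w_t(a-\al_t^*)+\la\Big(\frac1a-\frac1{\al_t^*}\Big)&=\frac Wa(a-\al_t^*)^2+(W-w_t)(1-a)\\
&\ge\la(a-\al_t^*)^2.
\end{align*}
A control $\al\in A(L)$ is positive almost everywhere, so we may put $a=\al_t$ and integrate. Both $1/\al$ and $1/\al^*$ have integral $c$, which leaves \eqref{eq:gap}.
\end{proof}

\section{Proof of the main result}\label{app:main}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\la$ and $\al^*$ from Lemma \ref{lem:control}, and let $L\ge\|\sqrt{\al^*}\|_{\Lip}$. For all $\al\in A(L)$ and $h\in(0,1)$, Proposition \ref{prop:expansion} and \eqref{eq:gap} give
\[
\E\cR(\chi_N^{h,\al})-\E\cR(\chi_N^{h,\al^*})\ge\la h\int_0^T(\al_t-\al_t^*)^2\,dt-C(1+L)h^2 .
\]
The integral is nonnegative and $\al^*\in A(L)$, so taking the infimum over $\al$ proves \eqref{eq:main}. If $\al\ne\al^*$, the integral is positive by continuity. For small $h$ the risk of $\al$ then exceeds the infimum by at least a positive multiple of $h$, which proves uniqueness.
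\end{proof}

\end{document}
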